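# When Does Smoothing Repair Negative Weights in Conditional Distribution Estimation?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether smoothing in the response can by itself turn a conditional distribution estimator with negative weights into a proper distribution function. Such weights arise in local linear estimation at a boundary and in higher-order local polynomial estimation. Under regularity conditions on the weights and the conditional densities, some sequence of symmetric unimodal kernels makes the estimator proper with probability tending to one, at no first-order cost in mean integrated squared error (MISE), if and only if $t^6P(|Y|>t\mid X=x)\to0$. If a single such kernel is merely rescaled, the critical tail index is twelve, and the Student $t_2$ kernel succeeds above it. For a boundary point of an equally spaced design, and a class of smooth conditional distributions with tail exponent $\alpha>1$, we also find the minimax rate over all weights and all kernels, signed or not. The rate is $n^{-2/3}$ if the estimator must always be proper. It is faster for every $\alpha$ if a fixed failure probability in $(0,1/2)$ is allowed, and it then equals the usual $n^{-4/5}$ exactly when $\alpha\ge6$.

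## 1 Introduction

This paper studies linear estimators of a conditional distribution function in which some observations receive negative weight. Hansen (2004) modifies the local linear estimator in two ways. He deletes the negative weights, so that the estimate is a distribution function. He then replaces the indicator functions by integrated kernels, as in Yu and Jones (1998), so that the variance falls. We ask whether the second modification can do the work of the first.

The question matters because negative weights cannot always be spared. Das and Politis (2017) point out that deleting them destroys the bias reduction at a boundary, where the nonnegative weights of Hall, Wolff and Yao (1999) are typically unavailable as well. The known remedies keep the weights and apply a nonlinear correction. Das and Politis take the positive part of the density estimate, Chernozhukov, Fernández-Val and Galichon (2009) rearrange, and Westling, van der Laan and Carone (2020) use isotonic regression. Projection onto the distribution functions never increases the $L^2$ error, and we do not claim to improve on its risk. Our question is whether any correction is needed.

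Das and Politis observe that the smoothed density estimate is eventually positive at a point where the true density is positive. To be a distribution function, however, the estimate needs a nonnegative density at all points at once. We find that this is decided by the extreme observations. For an unbounded response the usual kernels fail, while suitable heavy-tailed kernels succeed exactly under a weak sixth moment condition. We know of no earlier result on this question. The closest idea is in Schuster and Gregory (1981) and Hall (1987), where gaps between extreme observations call for heavy-tailed kernels in likelihood cross-validation.

We condition on the covariates $x_1,\dots,x_n$. The responses $Y_i$ are independent, with densities $f_i=f(\cdot\mid x_i)$ and distribution functions $F_i$. The target is $F=F(\cdot\mid x)$, with density $f$ and tail
$$S(t)=\int_{|y|>t}f(y)\,dy .$$
Let $\|\cdot\|$ be the $L^2(\mathbb R)$ norm, $H(s)=1(s\ge0)$, and $\mathrm{MISE}(\hat F)=E\|\hat F-F\|^2$. A *kernel* is an integrable function $k$ with integral one, and $K(s)=\int_{-\infty}^sk$. We call $k$ *unimodal* if it is an even probability density, nonincreasing on $[0,\infty)$, and then write $k(0)=\sup k$.

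Section 2 describes the weights. Section 3 gives the sixth moment criterion. Section 4 treats fixed kernels. Section 5 optimizes over both weights and kernels, and Section 6 concludes. Proofs are in the Appendix.

## 2 Unsmoothed Estimators

Given nonrandom weights $w_i=w_{ni}$ with $\sum_iw_i=1$, the unsmoothed estimator is
$$\tilde F(y)=\sum_{i=1}^nw_i1(Y_i\le y).$$

**Assumption 1.** There are a constant $C_0$ and numbers $N=N_n\to\infty$, with $N_{n+1}/N_n$ bounded, such that for large $n$: all $|w_i|\le C_0/N$; at most $C_0N$ weights are nonzero; and at least $N/C_0$ weights are at most $-1/(C_0N)$.

Thus $N$ is the effective sample size. Consider local polynomial weights with bandwidth $b$, a continuous compactly supported weight function, and a regular design. They satisfy Assumption 1 with $N=nb$ whenever the equivalent kernel takes negative values (see Fan and Gijbels, 1996). This includes the local linear estimator at a boundary and the local quadratic and cubic estimators in the interior.

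**Assumption 2.** Uniformly over the indices with $w_i\ne0$:

(a) $\|f_i'\|=O(1)$, and $\mathrm{MISE}(\tilde F)=O(1/N)$;

(b) there are sets $A_n$ on which $f_i=(1+o(1))f$ uniformly, and whose complements have probability $o(1/N)$ under $f$ and under $f_i$.

Part (a) bounds the quantity that Hansen calls $V_3$, and requires that bias not dominate variance. Part (b) holds, for bandwidths that are negative powers of $n$, in smooth location-scale models with normal or Student errors. It excludes, for example, a support whose edge moves with $x$ and carries positive density.

## 3 Smoothed Estimators

The smoothed estimator and its density are
$$\hat F(y)=\sum_{i=1}^nw_iK(y-Y_i),\qquad \hat f(y)=\sum_{i=1}^nw_ik(y-Y_i).\tag{1}$$
The bandwidth is absorbed into the nonrandom kernel $k=k_n$. No weight is deleted. We call $\hat F$ *proper* if $\hat f\ge0$ almost everywhere, that is, if $\hat F$ is a distribution function.

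**Theorem 1.** *Under Assumptions 1 and 2 the following are equivalent.*

*(a) $t^6S(t)\to0$ as $t\to\infty$.*

*(b) There are unimodal kernels $k_n$ such that $P(\hat F\text{ is proper})\to1$ and $E\|\hat F-\tilde F\|^2=o(1/N)$.*

*(c) There are unimodal kernels $k_n$ such that $P(\hat F\text{ is proper})\to1$ and $\mathrm{MISE}(\hat F)=O(1/N)$.*

Under (a), properness costs nothing to first order. If (a) fails, even kernels chosen with knowledge of $F$ cannot secure it without losing the rate. For Student errors the criterion is more than six degrees of freedom.

The exponent has a simple explanation. Let $T$ be the size of the largest observation. If its weight is negative, it makes a hole in $\hat f$ of depth $1/(Nh)$, where $h$ is the width of the kernel's peak. Only the bulk of the sample can fill the hole, so the kernel must keep that height out to distance $T$. The squared bias is then of order
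$$h^4+\frac{T^3}{(Nh)^2}.$$
Its minimum over $h$ is of order $T^2N^{-4/3}$, which is $o(1/N)$ exactly when $T=o(N^{1/6})$. The kernel used for (b) is a narrow uniform density on top of a low, wide floor; see (7) below.

## 4 Fixed Kernels

In practice one fixes a kernel and chooses only a bandwidth. Say that a unimodal $k$ *repairs the weights* if, for some bandwidths $h=h_n$, the kernels $h^{-1}k(\cdot/h)$ satisfy Theorem 1(c).

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(a) If $F$ has unbounded support, no unimodal kernel with a finite absolute moment of some order $p>3$ repairs the weights.*

*(b) If $S(t)\asymp t^{-\alpha}$ with $\alpha<12$, no unimodal kernel repairs the weights.*

*(c) If $S(t)=O(t^{-\alpha})$ with $\alpha>12$, the Student $t_2$ kernel $k(s)=(2+s^2)^{-3/2}$ repairs them. With $h=N^{-1/4}/\log N$ it satisfies Theorem 1(b).*

Part (a) covers the normal, logistic and Epanechnikov kernels, and every unimodal kernel with the finite sixth moment assumed by Hansen (2004). Part (c) offers a simple substitute, with
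$$K(s)=\frac12+\frac{s}{2\sqrt{2+s^2}}.$$
Applied to the local linear weights at a boundary with $b\asymp n^{-1/5}$, it gives a linear estimator that is proper with probability tending to one and has MISE $O(n^{-4/5})$. For tail indices strictly between six and twelve the weights can still be repaired, but the shape of the kernel must change with $n$.

## 5 The Best Rate at a Boundary

The threshold in Theorem 1 might be an artifact of the weights or of unimodality. We now remove both restrictions in a minimax setting.

Let $x_i=i/n$ and $x=0$. Let $\mathcal F_\alpha$ be the class of conditional distributions such that, for all $u\in[0,1]$, $y\in\mathbb R$ and $t>0$,
$$\|\partial_uF(\cdot\mid u)\|,\ \|\partial_u^2F(\cdot\mid u)\|,\ \|f'(\cdot\mid u)\|\le M,$$
$$e^{-Mu}f(y\mid0)\le f(y\mid u)\le e^{Mu}f(y\mid0),\qquad P(|Y|>t\mid X=u)\le Mt^{-\alpha}.$$
Derivatives in $u$ are taken in the $L^2$ sense. Consider all estimators (1), with arbitrary real weights summing to one and arbitrary kernels, that are proper with probability at least $1-\delta$ under every member of $\mathcal F_\alpha$. Let $R_n(\alpha,\delta)$ be the infimum of their maximal MISE over $\mathcal F_\alpha$.

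**Theorem 3.** *Fix $\alpha>1$ and a sufficiently large $M$. Then $R_n(\alpha,0)\asymp n^{-2/3}$. For every fixed $\delta\in(0,1/2)$, $R_n(\alpha,\delta)\asymp n^{-\gamma(\alpha)}$, where*
$$\gamma(\alpha)=\begin{cases}\gamma_1(\alpha)=\dfrac{8\alpha+16}{11\alpha+24},&1<\alpha\le\alpha_0,\\[2mm] \gamma_2(\alpha)=\dfrac{16\alpha-12}{19\alpha-9},&\alpha_0\le\alpha\le6,\\[2mm] 4/5,&\alpha\ge6,\end{cases}$$
*and $\alpha_0=(\sqrt{889}-5)/12\approx2.07$ is the point where $\gamma_1=\gamma_2$.*

| $\alpha$ | 1.5 | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|---|
| $\gamma(\alpha)$ | .691 | .696 | .750 | .776 | .791 | .800 |

Allowing a small probability of failure always improves the rate, since $\gamma(\alpha)>2/3$. The full local linear rate is recovered exactly when $\alpha\ge6$.

The two regimes below six use different estimators. For $\alpha>\alpha_0$ the negative weight is spread thinly over many observations, and the floor of the kernel covers it. For $\alpha<\alpha_0$ it is placed on so few observations that none is likely to be extreme, and a uniform kernel suffices.

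## 6 Conclusion

Smoothing can replace the deletion of negative weights, and the tails of the response determine when. The critical tail index is six if the kernel may change with the sample size, and twelve if it is only rescaled. At a boundary, a linear estimator that is proper with high probability converges faster than any estimator of the form (1) that is always proper.

All the lower bounds concern estimators that use the same nonrandom kernel for every observation. They do not apply to variable bandwidths or to nonlinear corrections. We have not settled the case $\alpha=12$ of Theorem 2, nor considered multivariate responses.

## 7 Appendix: Proofs

The letters $c,C$ denote positive constants that may change from line to line. Put $\mu=\sum_iw_i\delta_{Y_i}$, so that $\hat f=k*\mu$. Since $\hat F-\tilde F=\sum_iw_i(K-H)(\cdot-Y_i)$ is a sum of independent terms,
$$E\|\hat F-\tilde F\|^2\le\Big(\sum_i|w_i|\,\|k*F_i-F_i\|\Big)^2+\|K-H\|^2\sum_iw_i^2.\tag{2}$$
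Write $\varphi$ for Fourier transforms. For any kernel and any density $f$, whenever the left side is finite, Plancherel's theorem gives
$$\|k*F-F\|^2=\frac1{2\pi}\int|1-\varphi_k(t)|^2|\varphi_f(t)|^2t^{-2}\,dt.\tag{3}$$
See Chacón, Monfort and Tenreiro (2014) for formulas of this kind.

### 7.1 Sufficient conditions for properness

Suppose that, for some $d\ge0$ and $a,T>0$,

- (E1) $\mu(I)\ge-d$ for every interval $I$;
- (E2) every observation with negative weight lies in $[-T,T]$;
- (E3) $\mu(I)\ge1/2$ for every interval $I\supset[-a,a]$.

Then every bounded, integrable, even function $q\ge0$ that is nonincreasing on $[0,\infty)$ satisfies
$$q*\mu(y)\ge\tfrac12\,q(|y|+a)-d\,q\big((|y|-T)_+\big).\tag{4}$$
To see this, write $q*\mu(y)=\int_0^\infty\mu\{z:q(y-z)>\tau\}\,d\tau$. Each level set is an interval. It contains $[-a,a]$ if $\tau<q(|y|+a)$, and it misses $[-T,T]$ if $\tau\ge q((|y|-T)_+)$.

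Condition (E3) holds whenever $\sum_i|w_i|1(|Y_i|>a)\le1/2$. By Chebyshev's inequality its probability tends to one if this sum has mean at most $1/4$ and $\sum_iw_i^2\to0$.

The next lemma controls (E1). It is a bound of Cramér–Lundberg type, like those for maximal segmental sums in Karlin and Dembo (1992).

**Lemma 1.** *Let $N\ge1$, $\sum_iv_i=1$ and $|v_i|\le C_0/N$, with at most $C_0N$ of the $v_i$ nonzero. Let $g$ be a density such that*
$$|f_i-g|\le g/(2C_0^2)\tag{5}$$
*whenever $v_i\ne0$. Put $U_t=\{y:1+|y|\ge t\}$, $G(t)=\int_{U_t}g$, and*
$$D(t)=\sup\Big\{-\sum_iv_i1(Y_i\in I):\ I\subset U_t\text{ an interval}\Big\}.$$
*There are $\theta,C>0$, depending only on $C_0$, such that for all $r>0$,*
$$P(D(t)>r/N)\le C(1+NG(t))e^{-\theta r}.$$

**Proof.** Note that $1\le\sum_i|v_i|\le C_0^2$. By (5), every set $B$ satisfies $\sum_iv_iP(Y_i\in B)\ge\frac12\int_Bg$, and $P(Y_i\in B)\le\frac32\int_Bg$ when $v_i\neq0$.

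Cut the line into $J=\lceil N\rceil$ consecutive intervals $B_1,\dots,B_J$ of equal $g$-probability. For $j\le l$ put
$$Z_{jl}=N\sum_i\Big(|v_i|1(Y_i\in B_j\cup B_l)-v_i1\big(Y_i\in\textstyle\bigcup_{j<s<l}B_s\big)\Big),$$
and let $m=(l-j-1)_+$. The summands, including the factor $N$, are independent and bounded by $C_0$. Their means add to at most $3C_0^2-m/4$, and their second moments to at most $\frac32C_0^3(m+2)$. Using $e^z\le1+z+z^2$ for $|z|\le1$, with $\theta=1/(12C_0^3)$, we obtain
$$Ee^{\theta Z_{jl}}\le Ce^{-\theta m/8}.$$

If $B_j$ and $B_l$ are the first and last cells met by $I$, then $-N\sum_iv_i1(Y_i\in I)\le Z_{jl}$. At most $JG(t)+2$ cells meet $U_t$. Apply Markov's inequality and sum over these $j$ and all $l\ge j$. ∎

**Lemma 2.** *Let $w=(1-\lambda)w^0+\lambda v$, where $0<\lambda\le1$, $w^0$ is a probability vector and $v$ is as in Lemma 1. Suppose that (5) holds whenever $w_i^0\neq0$ or $v_i\ne0$, that $\max\|f_i'\|=O(1)$ over these indices, and that $\sum_iw_i^2\to0$. Fix $\alpha>0$ and $a\ge1$, and suppose that $G(a)\le1/(6C_0^2)$. Let $r\ge1$, $\Gamma\ge1$ and $T\to\infty$ satisfy*
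$$NG(t)\le\Gamma(T/t)^\alpha\quad(t>0),\qquad h:=(\lambda rT^{3/2}/N)^{1/3}\to0.\tag{6}$$
*Then there is a unimodal kernel, depending only on $a$, $h$ and $T$, for which*
$$P(\hat F\text{ is not proper})\le C\big(\Gamma e^{-\theta r}+NG(T)\big)+o(1),$$
$$E\|\hat F-\tilde F\|^2\le C\Big(h^4+h\sum_iw_i^2\Big).$$

**Proof.** Let $u_h$ be the uniform density on $[-h,h]$. For a constant $A$ to be chosen, put
$$k=(1-\varepsilon)u_h+q,\qquad q(s)=\frac{Ah^2}{T}\,\frac{e^{-|s|/T}}{\sqrt{1+|s|}},\qquad\varepsilon=\int q.\tag{7}$$
Then $\varepsilon\le CAh^2T^{-1/2}\to0$ and $\int|s|q(s)\,ds\le CAh^2T^{1/2}$.

*Properness.* Apply Lemma 1 at $t=2^{-j}T$, with $r2^{j/2}$ in place of $r$, and sum over $j\ge0$. Outside an event of probability $C\Gamma e^{-\theta r}$,
$$\lambda D(t)\le\frac{2\lambda r}N\sqrt{\frac Tt}=\frac{2h^3}{T\sqrt t}\qquad(0<t\le4T).\tag{8}$$
Taking $t=1$ gives (E1) with $d=2h^3/T$. Condition (E2) fails with probability at most $CNG(T)$, and (E3) fails with probability $o(1)$. Suppose that (8), (E2) and (E3) hold.

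For large $T$ we have $q((|y|-T)_+)\le C\sqrt T\,q(|y|+a)$, and $d\sqrt T\to0$. Hence (4) gives $q*\mu(y)\ge\frac14q(|y|+a)$ for all $y$.

If $|y|>T+h$, then $u_h*\mu(y)\ge0$ by (E2). If $|y|\le T+h$, apply (8) with $t=(1+|y|)/2$. This gives
$$u_h*\mu(y)\ge-\frac{\sqrt2\,h^2}{T\sqrt{1+|y|}},\qquad\text{while}\qquad \frac14q(|y|+a)\ge\frac{A}{4e^3\sqrt{1+a}}\cdot\frac{h^2}{T\sqrt{1+|y|}}.$$
With $A=6e^3\sqrt{1+a}$ we conclude that $\hat f\ge0$ everywhere.

*Cost.* The function $Q(s)=\int_{-\infty}^sq-\varepsilon H(s)$ satisfies $\|Q\|^2\le\varepsilon\int|s|q\le Ch^4$. Therefore
$$\|k*F_i-F_i\|\le h^2\|f_i'\|/6+\|Q\|\le Ch^2,$$
and $\|K-H\|^2\le Ch$. Now use (2). ∎

### 7.2 Necessary conditions for properness

**Lemma 3.** *There are $c,\ell_0>0$, depending only on $F$, such that for every unimodal $k$ and every $\ell\ge\ell_0$, the bias $\beta=\|k*F-F\|$ satisfies*
$$\beta\ge c\sqrt\ell\int\min(s^2/\ell^2,1)\,k(s)\,ds.\tag{9}$$
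*Consequently, with a smaller $c$, we have $\beta\ge c\min(1,k(0)^{-2})$ and $\beta\ge c\,\ell^{3/2}k(\ell)$.*

**Proof.** Choose $\ell_0$ so that $|\varphi_f|\ge1/2$ on $[0,1/\ell_0]$. By (3) and the Cauchy–Schwarz inequality,
$$\beta^2\ge\frac{\ell}{4\pi}\Big(\ell\int_0^{1/\ell}(1-\varphi_k)\Big)^2=\frac\ell{4\pi}\Big(\int\Big(1-\frac{\sin(s/\ell)}{s/\ell}\Big)k(s)\,ds\Big)^2.$$
Since $1-z^{-1}\sin z\ge\min(z^2,1)/7$, this proves (9).

For the first consequence, take $\ell=\ell_0$ and note that $k$ has mass at least $1/2$ on $|s|\ge1/(4k(0))$. For the second, use $k\ge k(\ell)$ on $[-\ell,\ell]$. ∎

**Lemma 4.** *Let Assumptions 1 and 2 hold, and let unimodal kernels $k_n$ give $P(\hat F\text{ is proper})\to1$. Suppose that, along a subsequence, $0\le t_n'<t_n$, $NS(t_n)$ is bounded away from zero, and $NS(t_n')$ is bounded. Then for all large $n$ in the subsequence, $k_n(0)<\infty$ and*
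$$k_n\Big(\frac{t_n-t_n'}2\Big)\ge\frac{k_n(0)}{C_0^3N}.$$

**Proof.** By Assumption 2(b), $P(|Y_i|>t)=(1+o(1))S(t)+o(1/N)$, uniformly in $t$ and in the indices with $w_i\ne0$.

Consider the event that some $i$ with $w_i\le-1/(C_0N)$ has $|Y_i|>t_n$, while every other observation with nonzero weight has $|Y_j|\le t_n'$. The events for different $i$ are disjoint, so for large $n$ the probability is at least $cNS(t_n)\exp(-C-CNS(t_n'))$. This is bounded away from zero, so the event contains a sample for which $\hat F$ is proper.

For that sample, with $\ell=(t_n-t_n')/2$ and almost every $|s|<\ell$,
$$0\le\hat f(Y_i+s)\le-\frac{k_n(s)}{C_0N}+C_0^2k_n(\ell).$$
Let $s\to0$. ∎

### 7.3 Proof of Theorem 1

*(a) implies (b).* Replace $f$ and the $f_i$ by their normalized restrictions to $A_n$. This changes the probability of any event by $o(1)$. With $g$ the restriction of $f$, condition (5) holds for large $n$, and $G(t)\le2\int_{U_t}f$.

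By (a), we can let $\tau\to0$ so slowly that $T=\tau N^{1/6}\to\infty$ and $NG(T)\to0$. Apply Lemma 2 with
$$\lambda=1,\qquad v=w,\qquad\alpha=6,\qquad\Gamma=C\tau^{-6},\qquad r=\tau^{-1/2}.$$
The probability of failure tends to zero, and $h^4=\tau^{4/3}/N$. The cost bound of Lemma 2 uses only (2), (7) and $\|f_i'\|=O(1)$, so it holds for the original densities. It gives $E\|\hat F-\tilde F\|^2=o(1/N)$.

*(b) implies (c).* This follows from Assumption 2(a).

*(c) implies (a).* Since $E\hat F=k_n*E\tilde F$ and $k_n$ is a probability density,
$$\|k_n*F-F\|\le\|E\hat F-F\|+\|E\tilde F-F\|=O(N^{-1/2}).\tag{10}$$
Lemma 3 therefore gives
$$k_n(0)\ge cN^{1/4}.\tag{11}$$

Suppose that $\limsup t^6S(t)>c_0>0$. Then there are $t_j\to\infty$ with
$$t_j^6S(t_j)\ge c_0,\qquad S(t_j/2)\le2^7S(t_j).$$
Indeed, otherwise halving any large $t$ with $t^6S(t)\ge c_0$ would at least double $t^6S(t)$. Repeated halving would then make this function unbounded on a fixed compact interval.

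Fix $\eta>0$, and let $n_j$ be the first $n$ with $NS(t_j)\ge\eta$. Along this subsequence $NS(t_j)\le C\eta$, so $t_j^6\ge cN/\eta$.

On the other hand, Lemma 4 with $t'=t_j/2$, together with (11), gives $k_n(t_j/4)\ge cN^{-3/4}$. By Lemma 3 and (10), $t_j^{3/2}N^{-3/4}\le CN^{-1/2}$. Thus $t_j^6\le CN$. The constants do not depend on $\eta$, and a small $\eta$ gives a contradiction. ∎

### 7.4 Proof of Theorem 2

In (a) and (b), suppose that $k$ repairs the weights. Lemma 4 gives $k(0)<\infty$, and then (11) gives $h\le CN^{-1/4}$.

*Part (a).* Choose $t_j$ with $S(t_j)=2^{-j}$. Since $t_j\uparrow\infty$, we have $t_j-t_{j-1}\ge j^{-2}$ for infinitely many $j$. For these $j$ take $n$ with $N\asymp2^j$. Lemma 4 gives $k(1/(2j^2h))\ge c/N$.

Unimodality and the moment condition give $k(s)\le Cs^{-p-1}$. Hence
$$k(1/(2j^2h))\le Cj^{2(p+1)}N^{-(p+1)/4}=o(1/N),$$
a contradiction.

*Part (b).* Lemma 4, with $t_n=N^{1/\alpha}$ and $t_n'=t_n/2$, gives for all large $n$
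$$k\big(N^{1/\alpha}/(4h)\big)\ge c/N.\tag{12}$$
Let $\eta=\limsup\log(1/h)/\log N$. Then $\eta\ge1/4$. Also $\eta\le1$, by (12) and $k(s)\le1/(2s)$.

By (9) and (10), the mass of $k$ beyond $\ell_0/h$ is $O(N^{-1/2})$. Fix $\epsilon>0$. For large $s$ choose $n$ with
$$N^{\eta+\epsilon}\le s/\ell_0\le CN^{\eta+\epsilon}.$$
Then $s\ge\ell_0/h$, so
$$s\,k(2s)\le CN^{-1/2}\le Cs^{-1/(2\eta+2\epsilon)}.$$
Insert this bound in (12) along a subsequence with $1/h\ge N^{\eta-\epsilon}$, and then let $\epsilon\to0$. We obtain $(1/\alpha+\eta)(1+1/(2\eta))\le1$, or
$$\frac1\alpha\le\frac{2\eta}{2\eta+1}-\eta.$$
The right side decreases on $[1/4,\infty)$ and equals $1/12$ at $\eta=1/4$. Thus $\alpha\ge12$, a contradiction.

*Part (c).* Put $k_h=h^{-1}k(\cdot/h)$ and $T=N^{1/\alpha'}$, where $12<\alpha'<\alpha$. Restrict to $A_n$ as before. With probability tending to one, (E2) and (E3) hold for a fixed large $a$, and Lemma 1 gives (E1) with $d=C(\log N)/N$. Moreover,
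$$d\,\frac{k_h((|y|-T)_+)}{k_h(|y|+a)}\le Cd\,(T/h)^3\le CN^{3/\alpha'-1/4}(\log N)^4\to0.$$
So $\hat f\ge0$ by (4).

For the cost, note that
$$\|F_i(\cdot+s)+F_i(\cdot-s)-2F_i\|\le\min\big(s^2\|f_i'\|,\,2\sqrt{|s|}\big).$$
Integrating against $k_h$ gives $\|k_h*F_i-F_i\|\le Ch^2\log(1/h)=o(N^{-1/2})$. The integrated kernel is within $C\sqrt h$ of $H$ in $L^2$, because $k$ has a finite first moment. Now use (2). ∎

### 7.5 Proof of Theorem 3: upper bounds

All bounds below are uniform over $\mathcal F_\alpha$. Taylor's formula and the bound $\int F_i(1-F_i)\le E|Y_i|\le C$ give
$$\mathrm{MISE}(\tilde F)\le C\Big(\sum_iw_i^2+\Big(\sum_iw_ix_i\Big)^2+\Big(\sum_i|w_i|x_i^2\Big)^2\Big).\tag{13}$$
For $\delta=0$, put equal weights on the first $\lceil n^{2/3}\rceil$ observations and use $k=u_h$ with $h=n^{-1/6}$. Then (2) and (13) give the rate $n^{-2/3}$.

Now let $\delta>0$. Since $\mathcal F_\alpha\subset\mathcal F_6$ for $\alpha\ge6$ and $M\ge1$, we may assume $\alpha\le6$. Put
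$$\rho=n^{-\gamma(\alpha)},\qquad n_0=\lceil1/\rho\rceil,\qquad L=\lceil n^2\rho^{3/2}\rceil.$$
As $2/3<\gamma\le4/5$, we have $n_0\le L=o(n)$ and $n_0L/n^2\asymp\sqrt\rho$. In particular, $f_i=(1+o(1))f$ uniformly for $i\le2L$.

*The case $\alpha_0\le\alpha\le6$.* Let $w^0$ be uniform on $i\le n_0$. Let $v_i=3/L$ for $i\le L$, let $v_i=-2/L$ for $L<i\le2L$, and let $v_i=0$ otherwise. Take
$$w=(1-\lambda)w^0+\lambda v,\qquad\lambda=\frac{n_0+1}{n_0+3L}\asymp\frac{n_0}L.$$
Then $\sum_iw_ix_i=0$, $\sum_i|w_i|x_i^2\le C\sqrt\rho$ and $\sum_iw_i^2\le C\rho$. Hence $\mathrm{MISE}(\tilde F)\le C\rho$.

Apply Lemma 2 with $g=f$, $N=L$ and $T=A_1L^{1/\alpha}$. Here $\Gamma$ is a constant, and $A_1$ and $r$ are constants large enough that the failure probability is eventually below $\delta$. By the definition of $\gamma_2$,
$$h^3\asymp n_0L^{-2+3/(2\alpha)}\asymp n^{-4+3/\alpha}\rho^{-4+9/(4\alpha)}=\rho^{3/4}.$$
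Thus $\mathrm{MISE}(\hat F)\le C\rho$.

*The case $1<\alpha\le\alpha_0$.* Let $m=\lceil\rho^{-\alpha/(2\alpha+4)}\rceil$, so that $m\le n_0$. Give weight $(1+\lambda)/n_0$ to each $i\le n_0$, and weight $-\lambda/m$ to each $L<i\le L+m$, where
$$\lambda=\frac{n_0+1}{2L+m-n_0}\asymp\rho^{(\alpha+4)/(4\alpha+8)}.$$
The last relation uses the definition of $\gamma_1$. Again $\sum_iw_ix_i=0$ and $\sum_i|w_i|x_i^2\le C\sqrt\rho$. Also $\lambda^2/m\asymp\rho$, so $\sum_iw_i^2\le C\rho$.

Use $k=u_h$ with $h=A_1^2\lambda m^{1/\alpha}\asymp\rho^{1/4}$, for a large constant $A_1$. By (2) and (13), $\mathrm{MISE}(\hat F)\le C\rho$. It remains to check properness.

Cut the line into $J=\lfloor m/(12\lambda)\rfloor$ intervals, each of $F$-probability $p=1/J$. Note that $n_0p\asymp1/\lambda$ is of the order of a positive power of $n$, and that $J(mp)^3\asymp m\lambda^2\to0$. By Chernoff's bound and a union bound, with probability tending to one every cell contains at least $n_0p/2$ positively weighted observations and at most two negatively weighted ones.

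An interval $I$ of $F$-probability at least $2p$ contains $j\ge1$ whole cells and meets at most $3j$. On the event just described,
$$\mu(I)\ge jp/2-6j\lambda/m\ge0.$$

Call $y$ *bad* if $[y-h,y]$ or $[y,y+h]$ has $F$-probability below $2p$. If no negatively weighted observation is bad, every window of length $2h$ containing one has probability at least $2p$, and so $\hat f\ge0$.

The bad points in any interval of length $h$ have $F$-probability at most $4p$. With $T=A_1m^{1/\alpha}$, the chance that some negatively weighted observation is bad is therefore at most
$$Cm\,(pT/h+T^{-\alpha})\le C(A_1^{-1}+A_1^{-\alpha}).$$
This is below $\delta/2$ for large $A_1$. ∎

### 7.6 Proof of Theorem 3: lower bounds

Let $\gamma=\gamma(\alpha)$ if $\delta>0$, and $\gamma=2/3$ if $\delta=0$. Suppose that an estimator satisfying the properness constraint has maximal MISE at most $\rho=\epsilon n^{-\gamma}$. We derive a contradiction for small fixed $\epsilon$ and large $n$. No constant below depends on $\epsilon$.

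Let $f_0(y)\propto(1+y^2)^{-(\alpha+1)/2}$, with distribution function $F_0$. All the models used below belong to $\mathcal F_\alpha$ when $M$ is large. When $Y$ has a distribution function $F$ not depending on $X$, we have $E\hat F=k*F$. In particular, $\|k*F_0-F_0\|\le\sqrt\rho$.

**Step 1: the kernel has a peak.** For $0<h\le1$ consider the density $(1-h^{3/2})f_0+h^{3/2}\phi_h$, where $\phi_h$ is the $N(0,h^2)$ density. The $L^2$ norm of its derivative is bounded uniformly in $h$. Comparing its bias with that of $f_0$ gives $h^3\|k*\Phi_h-\Phi_h\|^2\le4\rho$, where $\Phi_h$ is the distribution function of $\phi_h$. By (3),
$$\int_{|t|\le1/h}|1-\varphi_k(t)|^2\,dt\le C\rho h^{-5}.\tag{14}$$
Under $f_0$ the integrated variance of $\hat F$ is
$$\sum_iw_i^2\cdot\frac1{2\pi}\int|\varphi_k|^2(1-|\varphi_{f_0}|^2)t^{-2}\,dt.$$
By (14) with $h=1$, the integral is bounded away from zero. Hence
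$$\sum_iw_i^2\le C\rho.\tag{15}$$

Fix an even Schwartz probability density $\chi$ with $\chi(0)>0$ and with $\varphi_\chi$ supported in $[-1,1]$. Put
$$\chi_h=h^{-1}\chi(\cdot/h),\qquad k^*=k*\chi_h,\qquad\hat f^*=k^**\mu.$$
From now on let $h=A_2\rho^{1/4}$, with $A_2$ a large constant. Fourier inversion and (14) give
$$k^*(0)\ge\frac{\chi(0)}{2h},\qquad\|k^*\|^2\le\frac Ch.\tag{16}$$
The function $k^*$ is continuous and vanishes at infinity. If $\hat F$ is proper, then $\hat f^*=\hat f*\chi_h\ge0$ everywhere.

**Step 2: the negative weights are small.** Let the $Y_i$ be independent with density $f_0$.

If $\delta=0$, then by continuity $\hat f^*\ge0$ for every sample. Evaluate it at $Y_i$ and send the other observations to infinity. This gives $w_i\ge0$ for all $i$.

Now let $0<\delta<1/2$. Let $\omega_1\ge\omega_2\ge\cdots$ be the absolute values of the negative weights. We claim that, for a constant $\Lambda$,
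$$\omega_j\le C\big(hj^{-1-1/\alpha}+h^3j^{-3/(2\alpha)}\big)\qquad(j\ge\Lambda).\tag{17}$$

Put $T=(j/\Lambda)^{1/\alpha}\ge1$. Let $\nu=T^{-1}\nu_1(\cdot/T)$, where $\nu_1$ is a fixed smooth density on $[1,2]$. Independently of the sample and of each other, draw $Z$ from $\nu$, and draw an index $\iota$ uniformly from the $j$ most negative weights. Form a second sample by replacing $Y_\iota$ with $Z$.

The likelihood ratio of the second sample to the first is the average of $\nu(Y_i)/f_0(Y_i)$ over those $j$ indices. Its variance is at most
$$\frac1j\int\frac{\nu^2}{f_0}\le\frac{CT^\alpha}j=\frac C\Lambda.$$
Put $p=(1-2\delta)/4$. For large $\Lambda$, both samples therefore give proper estimates with probability at least $2p$. On that event, evaluating the second smoothed density at $Z$ gives
$$\hat f^*(Z)\ge|w_\iota|\,\big(k^*(0)-k^*(Z-Y_\iota)\big),$$
where $\hat f^*$ is computed from the first sample.

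By (16), $Ek^*(Z-Y_\iota)^2\le C/(hT)$. Hence $k^*(Z-Y_\iota)>k^*(0)/2$ has probability at most $Ch/T$, which is eventually below $p$. So with probability at least $p$, the first estimate is proper and $\hat f^*(Z)\ge c\,\omega_j/h$. It follows that
$$\frac{cp\,\omega_j}h\le E\big[1(\hat F\text{ is proper})\,\hat f^*(Z)\big]\le E\Big|\int\hat f^*\nu\Big|.$$
Integration by parts gives
$$\int\hat f^*\nu=\int(f_0*\chi_h)\,\nu-\int(\hat F-F_0)\,(\chi_h*\nu').$$
Since $f_0*\chi_h\le Cf_0$, the first term is at most $CT^{-1-\alpha}$. The second has expected absolute value at most $\sqrt\rho\,\|\nu'\|\le Ch^2T^{-3/2}$. This proves (17).

By (15) we also have $\omega_j\le Ch^2j^{-1/2}$. Use this for $j\le h^{-2\alpha/(\alpha+2)}$, and use (17) for larger $j$. With $\alpha_*=\max(\alpha,9/5)$, any $m$ observations then carry total negative weight at most
$$C\rho^{(\alpha+4)/(4\alpha+8)}+C\rho^{3/4}m^{1-3/(2\alpha_*)}.\tag{18}$$

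**Step 3: negative weights are needed.** This is a version of the usual bias–variance argument for linear estimators at a boundary; compare Cheng, Fan and Marron (1997).

Fix a nonzero smooth odd function $\zeta$, supported in $[-1,1]$, with $|\zeta|\le f_0/2$. Let $W(y)=\int_{-\infty}^y\zeta$. For $\|\psi\|_{C^2[0,1]}\le1$, the model $f(y\mid u)=f_0(y)+\psi(u)\zeta(y)$ has bias
$$(k*F_0-F_0)+\psi(0)(k*W-W)+\Big(\sum_iw_i\psi(x_i)-\psi(0)\Big)k*W.$$
Taking $\psi=1$ shows that $\|k*W-W\|\le2\sqrt\rho$. Hence $\|k*W\|\ge c$, and for every $\psi\in C^2[0,1]$,
$$\Big|\sum_iw_i\psi(x_i)-\psi(0)\Big|\le C\sqrt\rho\,\|\psi\|_{C^2}.\tag{19}$$

Let $b=c_1/(n\rho)$. By (15), we can take $c_1$ so small that $\sum_{x_i\le b}|w_i|\le1/4$. Fix a smooth $\xi$ on $[0,\infty)$ with $1_{[0,1]}\le\xi\le1_{[0,2]}$.

Applying (19) to $\xi(2u/b)$ gives
$$3/4\le C\sqrt\rho/b^2=Cn^2\rho^{5/2}.$$
If $\gamma=4/5$, this is a contradiction for small $\epsilon$.

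Suppose then that $\gamma<4/5$, so that $b^2/\sqrt\rho\to0$. Put
$$\ell=A_3\sqrt\rho/b=(A_3/c_1)\,n\rho^{3/2},$$
where $A_3$ is a large constant. For small $\epsilon$ we have $\ell\le1$, and $\sqrt\rho/\ell^2\to0$. Applying (19) to $\xi(u/\ell)$ gives $\sum_iw_i\xi(x_i/\ell)\ge3/4$. Therefore
$$\sum_iw_i^+x_i\xi(x_i/\ell)\ge b/2.$$
Applying (19) to $u\,\xi(u/\ell)$ gives
$$\sum_iw_ix_i\xi(x_i/\ell)\le C\sqrt\rho/\ell=Cb/A_3\le b/4.$$
Subtracting,
$$\sum_{x_i\le2\ell}w_i^-\ge\frac b{8\ell}=c\,n^{-2}\rho^{-5/2}.\tag{20}$$

If $\delta=0$, this contradicts Step 2. If $\delta>0$, note that at most $2n\ell=Cn^2\rho^{3/2}$ observations enter (20). Combining (18) and (20) yields
$$c\le\big(n\rho^{1/\gamma_1(\alpha)}\big)^2+\big(n\rho^{1/\gamma_2(\alpha_*)}\big)^{4-3/\alpha_*}.$$
Here $\alpha<6$, so $\gamma=\max(\gamma_1(\alpha),\gamma_2(\alpha))$. Since $\gamma_2(9/5)=2/3<\gamma$, the exponent $\gamma$ is at least as large as both $\gamma_1(\alpha)$ and $\gamma_2(\alpha_*)$. The right side is therefore bounded by a sum of positive powers of $\epsilon$. A small $\epsilon$ gives a contradiction. ∎
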